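# Which Causal Graphs Can a Single Outlier Falsify?

Claude

*Autonomous unpublished manuscript*

## Abstract

A candidate causal graph can be tested by checking whether its mechanisms account for a single outlier sample. One might expect a wrong graph to fail once the outlier is strong enough. We determine exactly when it does, for generic linear causal models and over all valid tests, and find that the tails of the noise decide. With tails lighter than exponential, one strong outlier reveals every failure of invariance that d-separation allows. With power-law tails, it reveals only violations of a much weaker condition on vertex-disjoint paths. Against any other graph, every p-value stays bounded away from zero. In particular, if the root causes are unknown, no causal order can be falsified, not even the reverse of the true one. For exponential and stretched exponential tails, the two graphical criteria identify exactly the errors that may be revealed and those that must be. In each regime, a test based on conditional outlier scores falsifies everything that can be falsified.

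## 1 Introduction

An outlier acts as an experiment: a few mechanisms misbehave, and the rest pass the disturbance on. Orchard, Faller and Janzing (2026) use this to test a candidate causal graph with a single sample. They score each variable given its candidate parents, and reject the graph if large scores occur away from the root causes. Under assumptions on how outliers spread and decay, they identify two kinds of error against which their tests have power. In their simulations, power grows with the strength of the outlier.

This leaves the reach of the method undetermined. *Which wrong graphs are refuted by an arbitrarily strong outlier, and which survive every valid test?*

The answer is not a property of the graphs alone. Let $Y=bX+N$, let the candidate be $Y\to X$, and suppose we know only that there is one root cause. With Gaussian noise, a strong outlier at either variable refutes the candidate. With Laplace noise, generically, exactly one of the two does. With Student's $t$ noise, neither does. The reason is that a power-law system produces its own extremes through one huge noise term. The outlier then looks like something the ordinary mechanisms could have produced, in whichever direction they are read.

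We extend this example to all DAGs and any number of root causes. Our results are:

- a necessary and sufficient condition for a strong outlier to falsify a graph, valid over all tests;
- the graphical form of this condition in three tail regimes;
- a test that attains it, with the best possible exponent in the two non-power-law regimes.

Section 2 covers related work and Section 3 sets up the problem. Section 4 contains the results, and Section 5 works through examples.

## 2 Related work

Information-theoretic outlier scores are due to Budhathoki et al. (2022), and were used for single-sample root cause analysis by Orchard et al. (2025). The null hypotheses and the combination rules studied here are those of Orchard, Faller and Janzing (2026). Their power guarantees are non-parametric sufficient conditions. We restrict the data-generating model and obtain conditions that are also necessary. Their leave-$k$-out rule is a partial conjunction test (Benjamini and Heller, 2008). Known optimality results for such rules compare ways of combining given p-values (Littell and Folks, 1971; Wang and Owen, 2019), whereas we compare all tests based on the sample.

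When the whole interventional distribution is available, d-separation from an intervention node determines which conditionals are invariant (Tian and Pearl, 2001; Yang et al., 2018). Our light-tailed criterion is this one, reached with one sample. For Gaussian noise the underlying calculation is linear regression. In that form it appears in Li et al. (2025), who characterise the variable orderings in which a single mean shift affects only one residual, and in the decomposition of the Mahalanobis distance by Ebtekar et al. (2025).

With many samples, heavy tails help to identify ancestral relations (Gnecco et al., 2021; Bücher and Krali, 2026) and to remove confounding (Bodik and Thams, 2026). Extremes can also have a simpler dependence structure than the graph suggests (Améndola et al., 2022; Engelke et al., 2025). These works do not bound the evidence in a single sample.

Our proofs use the familiar principle that a rare event happens in the cheapest available way, which for power laws means the fewest big jumps (Rhee et al., 2019). Conditional versions appear in Bayesian robustness (O'Hagan and Pericchi, 2012) and for max-linear models (Wang and Stoev, 2011). The link between ranks and disjoint paths goes back to Lindström (1973).

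## 3 Preliminaries

The data follow a linear model $X=BX+N$ on a DAG $\mathcal G$ with nodes $1,\dots,n$. Thus $X=AN$ with $A=(I-B)^{-1}$. We write $A_U$ for the rows of $A$ indexed by $U$, and $A_{U,J}$ for a submatrix. The noise terms are $N_j=\sigma_j\varepsilon_j$, where the $\varepsilon_j$ are independent with continuous densities $f_j$. Writing $\asymp$ for equality up to factors bounded away from $0$ and $\infty$, we assume one of the following, with the same exponent for all $j$.

1. **Light tails:** $f_j(u)\asymp e^{-|u|^\beta}$ with $\beta>1$, as for Gaussian noise.
2. **Intermediate tails:** $f_j(u)\asymp e^{-|u|^\beta}$ with $0<\beta\le1$, as for Laplace or logistic noise.
3. **Power-law tails:** $f_j(u)\asymp(1+|u|)^{-1-\gamma}$ with $\gamma>0$, as for Student's $t$ noise.

Let $P$ be the law of $X$. Every subvector $X_U$ has a positive continuous density $p_U$, so the conditional densities $p(x_i\mid x_Z)$ are defined everywhere.

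The outlier is produced by shifting the noise at a non-empty set $\mathcal R$ of root causes. For a vector $\mu$ with support $\mathcal R$ and a strength $t$, we observe
$$X^t:=A(N+t\mu)=X+ta,\qquad a:=A\mu .$$
A statement holds *generically* if it holds for Lebesgue-almost all edge coefficients, scales $\sigma$ and shifts $\mu_{\mathcal R}$.

Let $\hat{\mathcal G}$ be a candidate DAG in which $i$ has parent set $Z_i$. For a proper subset $\mathcal C$ of the nodes, consider

> $H_0^{\mathcal C}$: the sample was generated along $\hat{\mathcal G}$, with mechanism $p(x_i\mid x_{Z_i})$ at each $i\notin\mathcal C$ and an arbitrary mechanism at each $i\in\mathcal C$.

If the root causes are known we test $H_0^{\mathcal R}$. If we know only that $|\mathcal R|\le k<n$, we test the union $H_0^{(k)}$ of all $H_0^{\mathcal C}$ with $|\mathcal C|=k$.

These hypotheses do not assert that the mechanisms of $\hat{\mathcal G}$ are linear, so identification through linearity (Shimizu et al., 2006) is not available to the test. If $P$ factorises according to $\hat{\mathcal G}$, they contain exactly the outlier distributions compatible with $\hat{\mathcal G}$ being the causal graph. Otherwise ordinary data could also refute $\hat{\mathcal G}$, and our results describe what the outlier can do.

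Given a feature map $\tau_i$, which we allow to depend on the parents, the conditional outlier score is
$$S_i(x):=-\log P\big(\tau_i(X_i,x_{Z_i})\ge\tau_i(x_i,x_{Z_i})\mid X_{Z_i}=x_{Z_i}\big).$$
Under $H_0^{\mathcal C}$, each $e^{-S_i}$ with $i\notin\mathcal C$ is a p-value given all earlier variables in a topological order of $\hat{\mathcal G}$. These scores are therefore stochastically dominated by independent standard exponentials. With $S:=\sum_{i\notin\mathcal C}S_i$ and $L:=n-|\mathcal C|$, the *Fisher p-value* $e^{-S}\sum_{l<L}S^l/l!$ is valid for $H_0^{\mathcal C}$. Its maximum over $|\mathcal C|=k$, the *leave-$k$-out p-value*, is valid for $H_0^{(k)}$ (Orchard, Faller and Janzing, 2026).

**Problem statement:** call a null hypothesis *falsifiable* if it has valid p-values $\pi_t$ with $\pi_t(X^t)\to0$ in probability as $t\to\infty$. The function $\pi_t$ may be tailored to the true model, to $\mu$ and to $t$. Determine when $H_0^{\mathcal R}$ and $H_0^{(k)}$ are falsifiable.

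## 4 Falsifying causal graphs with a strong outlier

We first attach a number to each node of $\hat{\mathcal G}$ and find out when it is positive. We then show that these numbers govern every test. Proofs not given here are in Appendix A.

### 4.1 The cost of explaining an outlier

**Definition 1 (Explanations and exposed nodes).** An *explanation* of a node set $U$ is a vector $\nu\in\mathbb R^n$ with $A_U\nu=a_U$. Its *cost* is
$$c(\nu):=\begin{cases}\sum_j|\nu_j/\sigma_j|^\beta&\text{for light or intermediate tails,}\\ \#\{j:\nu_j\ne0\}&\text{for power-law tails.}\end{cases}$$
Let $\kappa(U)$ be the least cost of an explanation of $U$, and put
$$\Delta_i:=\kappa(Z_i\cup\{i\})-\kappa(Z_i)\ge0 .$$
Node $i$ is *exposed* if $\Delta_i>0$.

An explanation is a noise displacement that reproduces what was seen at $U$. The true displacement $\mu$ is always one, but need not be the cheapest. A node is exposed when no cheapest explanation of its candidate parents explains the node as well.

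Put $\ell(t):=t^\beta$ for light or intermediate tails, and $\ell(t):=(1+\gamma)\log t$ for power-law tails.

**Lemma 2 (Costs determine densities).** For every $U$ and $y$, as $t\to\infty$,
$$-\log p_U(y+ta_U)=\kappa(U)\,\ell(t)+o(\ell(t)).$$
The error is $O(1)$ for power-law tails, for $\beta<1$, and for $\beta=1$ if the cheapest explanation of $U$ is unique.

The bounded error is what will rule out even slowly growing evidence.

### 4.2 Which nodes are exposed

Let $\mathcal G^+$ be $\mathcal G$ with an extra node $F$ pointing to every root cause. Let $\rho(U)$ be the largest number of vertex-disjoint directed paths in $\mathcal G$ from $\mathcal R$ to $U$, including paths of length zero. Consider two conditions on a node $i$:

- **(D)** $i$ is d-connected to $F$ given $Z_i$ in $\mathcal G^+$;
- **(V)** $\rho(Z_i\cup\{i\})>\rho(Z_i)$.

**Theorem 3 (Three regimes).** A node that violates (D) is never exposed. Moreover:

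1. For light tails, generically, $i$ is exposed if and only if (D) holds.
2. For intermediate tails, $i$ is generically exposed if (V) holds. If (D) holds and (V) fails, then $i$ is exposed on a parameter set of positive measure and unexposed on another.
3. For power-law tails, generically, $\kappa=\rho$. Hence $i$ is exposed if and only if (V) holds.

In particular, (V) implies (D). With one root cause $r$, (V) says that $i$ is a descendant of $r$ and none of its candidate parents is, counting $r$ as its own descendant. This is the first kind of error in Remark 20 of Orchard, Faller and Janzing (2026). Their second kind gives an affected variable some of its own descendants as parents. With one root cause, this satisfies (D) but not (V).

Condition (D) also covers errors on neither list. For example, it holds at an unaffected parent of $r$ that is declared a child of $r$.

### 4.3 Power guarantees and their converse

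Define the *density score* by the feature map
$$\tau_i(x_i,x_{Z_i}):=\frac{g(x_i)}{p(x_i\mid x_{Z_i})},\qquad g(u):=\frac1{2(e+|u|)\log^2(e+|u|)} .$$
Here $g$ is a fixed probability density with very heavy tails. The score uses no knowledge of $t$, $\mu$ or $\mathcal G$. Write $\Delta^{\mathcal C}:=\sum_{i\notin\mathcal C}\Delta_i$.

**Theorem 4 (The evidence in one outlier).** Generically, $H_0^{\mathcal C}$ is falsifiable if and only if some node outside $\mathcal C$ is exposed. More precisely, let $\pi_t$ be any valid p-values, let $\pi^*$ be the Fisher p-value of the density scores, and let $\epsilon>0$.

1. If $\Delta^{\mathcal C}=0$, then $\lim_{\alpha\to0}\limsup_{t\to\infty}\Pr(\pi_t(X^t)\le\alpha)=0$.
2. With probability tending to one, $-\log\pi_t(X^t)\le(\Delta^{\mathcal C}+\epsilon)\,\ell(t)$.
3. With probability tending to one, $-\log\pi^*(X^t)$ is at least $(\Delta^{\mathcal C}-\epsilon)t^\beta$ for light or intermediate tails, and at least $(\gamma\Delta^{\mathcal C}-\epsilon)\log t$ for power-law tails.

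So the evidence against a graph either grows in proportion to $\ell(t)$ or stays bounded. Nothing lies in between.

**Corollary 5 (Unknown root causes).** Generically, $H_0^{(k)}$ is falsifiable if and only if more than $k$ nodes are exposed, and the leave-$k$-out p-value of the density scores then tends to zero. For light or intermediate tails it equals $\exp\{-(\Delta^{(k)}+o_P(1))t^\beta\}$, where $\Delta^{(k)}$ is the sum of all but the $k$ largest $\Delta_i$. No valid p-value has a larger exponent.

*Proof.* A p-value for $H_0^{(k)}$ is one for every $H_0^{\mathcal C}$ with $|\mathcal C|=k$. Apply parts 1 and 2 of Theorem 4 to a set minimising $\Delta^{\mathcal C}$, and part 3 to all of these sets. ∎

### 4.4 Falsifying causal graphs with tail scores

The experiments of Orchard, Faller and Janzing use the two-sided *tail score*
$$S_i^\pm(x):=-\log\big(2\min\{P(X_i\ge x_i\mid x_{Z_i}),\,P(X_i\le x_i\mid x_{Z_i})\}\big).$$
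It usually falsifies the same graphs as the density score.

**Proposition 6 (Tail scores).** Generically:

1. For light or intermediate tails and exposed $i$, the ratio $S_i^\pm(X^t)/t^\beta$ has a positive limit. The limit is $\Delta_i$ if $\beta\ge1$.
2. For power-law tails, one root cause and exposed $i$, we have $S_i^\pm(X^t)\to\infty$.
3. For unexposed $i$, we have $\sup_{t\in\mathbb R}S_i^\pm(X+ta)<\infty$ almost surely.

Their Fisher test thus has the optimal exponent whenever $\beta\ge1$. For power laws with several root causes, however, tail scores can miss an exposed node (Section 5).

Part 3 reaches beyond shifts. Any corrupted mechanism at a single root cause produces a sample $X+Ta$ for some random $T$. The tail score of an unexposed node is therefore bounded by one finite random variable, whatever the corruption.

### 4.5 What power-law tails conceal

A causal order is tested by taking $\hat{\mathcal G}$ to be its complete DAG. The $\Delta_i$ then telescope:
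$$\sum_i\Delta_i=\kappa(\{1,\dots,n\})=c(\mu).\tag{1}$$
All orders pay the same total cost, and a wrong one is caught by spreading it over too many nodes. Under power laws the cost comes in $|\mathcal R|$ indivisible units, so this cannot happen.

**Corollary 7 (Causal orders).** Let $\hat{\mathcal G}$ be complete and $k=|\mathcal R|$. Generically:

1. For power-law tails, $H_0^{(k)}$ is not falsifiable, whatever the order.
2. For light tails and $\mathcal R=\{r\}$, it is falsifiable if and only if the order puts a proper descendant of $r$ before $r$, or a parent of $r$ after $r$.

The condition in part 2 is the one Li et al. (2025) found for linear residuals.

When root causes are known, missing edges can always be found. Under power laws this may take several simultaneous faults.

**Corollary 8 (Number of root causes needed).** Let $\hat{\mathcal G}$ have in-degree at most $d\ge1$ and lack an edge of $\mathcal G$.

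1. For light tails, $H_0^{\mathcal R}$ is generically falsifiable for some $\mathcal R$ of size one.
2. In every regime, this holds for some $\mathcal R$ of size at most $d+1$.
3. For power-law tails, the bound $d+1$ is sharp for every $d$.

Bounded evidence could still be large enough to matter in practice. The next result shows that it can be very small. It concerns an outlier whose noise is drawn from its own tail.

**Proposition 9 (A ceiling on power).** Let the $\varepsilon_j$ be identically distributed and symmetric, with $\Pr(\varepsilon_j>u)\sim Cu^{-\gamma}$. Let the outlier have law $P(\,\cdot\mid N_r>t)$. Suppose $P$ factorises according to $\hat{\mathcal G}$, and some node $v$ with $A_{vr}\neq0$ has no parents in $\hat{\mathcal G}$. Then, as $t\to\infty$, every level-$\alpha$ test of $H_0^{(1)}$ has power at most
$$\alpha\,\frac{\sum_j|A_{vj}\sigma_j|^\gamma}{|A_{vr}\sigma_r|^\gamma}+o(1).$$

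For $Y=X+N$ with $X,N$ independent Student variables of the same law, a 5% test rejects $Y\to X$ with limiting probability at most 10%. This is consistent with the guarantees of Orchard, Faller and Janzing for reversed edges. Those need the Kullback–Leibler contraction coefficient $\eta$ of the mechanism to be below one, and here $\eta=1$ (Appendix A.7).

## 5 Examples

**A cause–effect pair.** Let $Y=bX+N$ with noise scales $\sigma_X,\sigma_Y$, and test $Y\to X$ with $k=1$. The node $Y$ is always exposed, so the candidate is falsifiable exactly when $X$ is exposed too. For either root cause, $X$ satisfies (D) but not (V), which settles the light and power-law cases.

For intermediate tails, the cheapest explanation of $Y$ uses only the noise of $X$ if $|b|\sigma_X>\sigma_Y$, and only that of $Y$ if $|b|\sigma_X<\sigma_Y$. The candidate is falsifiable exactly when the root cause is the other variable. This proves the claims in the introduction.

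**A chain.** Let $\mathcal G$ be $1\to2\to3$ with root cause $1$, and put $s_j:=|A_{3j}|\sigma_j$. The table shows when each candidate is generically falsifiable.

| Candidate | Root cause | Light | Intermediate | Power law |
|---|---|---|---|---|
| $1\to2\leftarrow3$ | known | yes | yes | yes |
| $1\to3\to2$ | known | yes | iff $s_3$ is largest | no |
| $3\to2\to1$ | unknown, $k=1$ | yes | unless $s_1$ is largest | no |

**An error that tail scores miss.** Let $\mathcal G$ have edges $1\to3$, $2\to3$ and $1\to4$, with power-law tails, $\mathcal R=\{1,2\}$, and positive coefficients and shifts. Let $\hat{\mathcal G}$ replace $1\to4$ by $3\to4$. Since $\rho(\{3\})=1$ and $\rho(\{3,4\})=2$, node $4$ is exposed.

Explaining $X_3$ by $N_1$ alone displaces $X_4$ by more than $ta_4$. Explaining it by $N_2$ alone does not displace $X_4$. By the bounds in Appendix A.2, each explanation keeps a conditional probability bounded away from zero. Both conditional tails at the observed value therefore do too, and $S_4^\pm$ stays bounded. The observation falls in the gap between two modes, which the density score detects.

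## 6 Conclusion

We have characterised the causal graphs that one strong outlier can falsify. With light tails it reveals the same failures of invariance as the full interventional distribution. With power-law tails and one root cause, it only checks that every other affected variable has an affected parent. For heavy-tailed data, a graph that survives a dramatic incident may therefore have passed a weak test.

Our results are asymptotic, and assume linear data, a common tail exponent and exactly known conditionals. Having to estimate the conditionals cannot remove the obstructions we found, but it may reduce the attainable power. We have not quantified that loss, or treated non-linear mechanisms.

## A Proofs

We use three published facts.

- **Fact A** (Spirtes et al., 2000). In a structural causal model on a DAG with independent noise terms, d-separation implies conditional independence. If two nodes are d-connected given a set, they are conditionally dependent in some linear Gaussian model on that DAG.
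- **Fact B** (Lindström, 1973; Sullivant et al., 2010). For almost all edge coefficients, $\operatorname{rank}A_{U,\mathcal R}=\rho(U)$ for every $U$.
- **Fact C** (Feller, 1971, §VIII.8). If finitely many independent variables have upper tails asymptotic to $C_ju^{-\gamma}$, their sum has upper tail asymptotic to $(\sum_jC_j)u^{-\gamma}$.

### A.1 Basic explanations

Fix $U$ and put $M:=A_U$, which has full row rank. Call an explanation of $U$ *basic* if the columns of $M$ in its support are linearly independent. This notion does not involve $\sigma$.

**Lemma 10.**

1. No basic explanation has its support contained in that of another. In particular there are finitely many.
2. For power-law tails or $\beta<1$, every cheapest explanation is basic. For $\beta=1$, every cheapest explanation is a convex combination of cheapest basic ones.
3. For $\beta\le1$, the cheapest explanation is unique for almost every $\sigma$. Each basic explanation is the unique cheapest one on a non-empty open set of $\sigma$.

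*Proof.* Part 1 holds because $M\nu=a_U$ has at most one solution supported on a given independent set of columns.

If $\nu$ is not basic, some $h\neq0$ with $Mh=0$ is supported within the support of $\nu$. For power-law tails, moving along $h$ until a coordinate vanishes lowers the cost. For $\beta<1$, the map $s\mapsto c(\nu+sh)$ is strictly concave near $0$, so $\nu$ is not cheapest. For $\beta=1$ this map is affine near $0$, so $\nu$ is not an extreme point of the compact convex set of cheapest explanations. This gives part 2.

The costs of distinct basic explanations are distinct linear forms in $(\sigma_j^{-\beta})_j$, so they differ for almost every $\sigma$. Uniqueness then follows from part 2. To make a given basic $\nu$ the cheapest, take $\sigma_j$ large on its support and $\sigma_j<1$ elsewhere. Its cost tends to zero, while by part 1 the costs of the other basic explanations stay bounded away from zero. ∎

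### A.2 Proof of Lemma 2

The case $U=\emptyset$ is trivial. Write $\kappa:=\kappa(U)$ and let $\varphi_j$ be the density of $N_j$. Up to a constant depending only on $M$,
$$p_U(y+ta_U)=\int_{\{w:\,Mw=y+ta_U\}}\prod_j\varphi_j(w_j)\,dw.\tag{2}$$
Call $J$ a *basis* if the columns of $M$ indexed by $J$ form an invertible matrix. For any basis, the coordinates $(w_j)_{j\notin J}$ parametrise the domain of (2) with constant Jacobian.

**Power-law tails, lower bound.** Let $\nu$ be a cheapest explanation, and extend its support to a basis $J$ using Lemma 10. Restrict (2) to $|w_j|\le1$ for $j\notin J$. On this region $w-t\nu$ is bounded uniformly in $t$. The region therefore contributes at least a constant times $t^{-(1+\gamma)\kappa}$.

**Power-law tails, upper bound.** For $w$ in the domain of (2), call $j$ *big* if $|w_j|\ge\delta t$. The distance from $a_U$ to the span of the big columns is at most $\|y\|/t+\delta\sum_j\|M_{\cdot j}\|$. Only finitely many subspaces are spanned by columns. So for small fixed $\delta$ and all large $t$, this distance must be zero.

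Hence $a_U$ lies in the span of an independent set $I$ of big columns, and $|I|\ge\kappa$. Extend $I$ to a basis $J$. The factors of (2) indexed by $I$ are each $O(t^{-1-\gamma})$, the other factors in $J$ are bounded, and those outside $J$ integrate to at most one. The points $w$ with a given pair $(I,J)$ thus contribute $O(t^{-(1+\gamma)\kappa})$, and there are finitely many pairs.

**Light and intermediate tails.** Let $E$ be the affine space of explanations, of dimension $m=n-|U|$. Choose $\xi$ with $M\xi=y$ and substitute $w=\xi+t\nu$ in (2):
$$p_U(y+ta_U)\asymp t^m\int_Ee^{-c(\xi+t\nu)}\,d\nu.\tag{3}$$
For each $\epsilon>0$ there is a constant $C$, depending on $\xi$, with
$$(1+\epsilon)^{-1}t^\beta c(\nu)-C\le c(\xi+t\nu)\le(1+\epsilon)t^\beta c(\nu)+C .$$
Let $K$ be $E$ or a closed half-space of $E$. For $s\ge1$ we have $\int_Ke^{-sc}\le e^{-(s-1)\min_Kc}\int_Ke^{-c}$, and the last integral is finite. Integrating over a small neighbourhood of a minimiser gives a matching lower bound on the exponential scale. Therefore
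$$\log\int_Ke^{-c(\xi+t\nu)}\,d\nu=-\big(\min_Kc+o(1)\big)\,t^\beta.\tag{4}$$
Taking $K=E$ proves the first claim.

**Bounded error for $\beta\le1$.** Under the stated conditions there are finitely many cheapest explanations. Let $d(\nu)$ be the distance from $\nu$ to the nearest one. We claim that
$$c(\nu)-\kappa\asymp d(\nu)^\beta\quad\text{on }E.\tag{5}$$
The upper bound follows from the subadditivity of $c$. The lower bound holds for large $\|\nu\|$ since $c(\nu)\asymp\|\nu\|^\beta$. By compactness it remains to check it near a cheapest explanation $\nu^*$.

For $\beta=1$, a convex piecewise linear function grows at least linearly away from a unique minimiser. For $\beta<1$, let $Mh=0$ and let $h'$ be the part of $h$ outside the support of $\nu^*$. Since $\nu^*$ is basic, $h\mapsto h'$ is injective on $\ker M$, so $\|h\|\le C\|h'\|$. For small $h$,
$$c(\nu^*+h)-\kappa\ge c(h')-C'\|h\|\ge C''\|h\|^\beta$$
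with $C''>0$. This proves (5).

Subadditivity also gives $|c(\xi+t\nu)-t^\beta c(\nu)|\le c(\xi)$. For any $C>0$, rescaling by $t$ around each cheapest explanation shows that $t^m\int_Ee^{-Ct^\beta d(\nu)^\beta}d\nu\asymp1$. So (3) and (5) give $p_U(y+ta_U)\asymp e^{-\kappa t^\beta}$. ∎

### A.3 Proof of Theorem 3

Write $Z:=Z_i$ and $M:=A_Z$. By Lemma 2, for every $x$,
$$-\log p(x_i+ta_i\mid x_Z+ta_Z)=(\Delta_i+o(1))\,\ell(t).\tag{6}$$

**If (D) fails.** Let $F$ be a fair bit independent of $N$. The model $A(N+tF\mu)$ has graph $\mathcal G^+$, so by Fact A its $i$th coordinate is independent of $F$ given the coordinates in $Z$. By continuity,
$$p(x_i+ta_i\mid x_Z+ta_Z)=p(x_i\mid x_Z)\quad\text{for all }x,t.\tag{7}$$
Then (6) gives $\Delta_i=0$.

**A least-squares calculation.** For $v\in(0,\infty)^n$ and $D=\operatorname{diag}(v)$, put
$$\nu^v:=DM^\top(MDM^\top)^{-1}a_Z,\qquad \psi(B,v,\mu):=a_i-A_i\nu^v,$$
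with $\nu^v=0$ if $Z=\emptyset$. The vector $\nu^v$ is the only explanation of $Z$ of the form $DM^\top\lambda$.

Consider the linear Gaussian model $X=A(N+F\mu)$ on $\mathcal G^+$, with $N\sim\mathcal N(0,D)$ and $F$ Gaussian. The coefficient of $F$ in $\mathbb E[X_i\mid X_Z,F]$ is $\psi$. If (D) holds, Fact A shows that the rational function $\psi$ is not identically zero. Its zero set $\mathcal Z$ is then a null set.

**Part 1.** Assume (D). As $\beta>1$, the cheapest explanation $\nu$ of $Z$ is unique, and for some $\lambda$ it satisfies
$$\operatorname{sign}(\nu_j)\,|\nu_j|^{\beta-1}\sigma_j^{-\beta}=(M^\top\lambda)_j\quad\text{for all }j .$$
Let $J$ be its support. Put $v_j:=\sigma_j^\beta|\nu_j|^{2-\beta}$ for $j\in J$ and $v_j:=\sigma_j$ otherwise. Then $\nu=DM^\top\lambda$, so $\nu=\nu^v$. If $i$ is unexposed, it follows that $(B,v,\mu)\in\mathcal Z$.

Define $\Phi_J(B,v,\mu):=(B,\sigma,\mu)$ by
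$$\sigma_j=\big(v_j|\nu_j^v|^{\beta-2}\big)^{1/\beta}\ \ (j\in J),\qquad\sigma_j=v_j\ \ (j\notin J).$$
This map is smooth on the open set $O_J$ where $\nu^v_j\ne0$ for all $j\in J$. We have shown that all parameters at which $i$ is unexposed lie in $\bigcup_J\Phi_J(\mathcal Z\cap O_J)$. A smooth map between spaces of equal dimension sends null sets to null sets, so this union is null.

**Part 2.** Fix $(B,\mu)$ and call an explanation $\nu$ of $Z$ *correct* if $A_i\nu=a_i$. By Lemma 10, $i$ is unexposed on a positive-measure set of $\sigma$ if and only if some basic explanation is correct. Likewise, it is exposed on such a set if and only if some basic explanation is incorrect. By Fubini's theorem it suffices to prove the following three claims for almost all $(B,\mu)$.

*If (V) holds, no basic explanation is correct.* By Fact B there is a vector $u$ supported in $\mathcal R$ with $A_Zu=0$ and $A_iu\neq0$. Moving $\mu$ along $u$ changes $a_i$ but leaves the finite set of basic explanations of $Z$ unchanged. On each such line, only finitely many $\mu$ admit a correct one.

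*If (V) fails, some basic explanation is correct.* By Fact B, the row $A_{i,\mathcal R}$ lies in the row space of $A_{Z,\mathcal R}$. As $a_Z$ lies in the column space of $A_{Z,\mathcal R}$, there is a basic explanation $\nu$ supported in $\mathcal R$. Now $A_Z(\nu-\mu)=0$ implies $A_i(\nu-\mu)=0$.

*If (D) holds, some basic explanation is incorrect.* Since $\mathcal Z$ is null, we can choose $v$ such that $\nu:=\nu^v=DM^\top\lambda$ is incorrect. Let $K$ be the set of explanations $w$ of $Z$ that are supported within the support of $\nu$ and satisfy $w_j\nu_j\ge0$ for all $j$. On $K$ we have $\sum_jw_j\nu_j/v_j=\lambda^\top a_Z$, so $K$ is a bounded polytope containing $\nu$. Its vertices are basic, since a non-basic point can be moved both ways along a kernel vector within its support. If all vertices were correct, $\nu$ would be too.

**Part 3.** Let $W$ be the column space of $A_{U,\mathcal R}$, which has dimension $\rho(U)$ by Fact B. Since $a_U\in W$, we have $\kappa(U)\le\rho(U)$. The span of fewer than $\rho(U)$ columns of $A_U$ meets $W$ in a proper subspace. The linear map $\mu_{\mathcal R}\mapsto a_U$ is onto $W$, so for almost every $\mu$ the vector $a_U$ avoids these finitely many subspaces. Hence $\kappa(U)=\rho(U)$. ∎

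### A.4 Proof of Theorem 4

Generically, for every unexposed $i$ and every $x$,
$$\log p(x_i+ta_i\mid x_{Z_i}+ta_{Z_i})=O(1)\quad\text{as }t\to\infty.\tag{8}$$
For power-law and intermediate tails this follows from Lemmas 2 and 10. For light tails, Theorem 3 shows that (D) fails, so (7) applies.

**Parts 1 and 2.** Let $Q_t\in H_0^{\mathcal C}$ use the mechanism $p(x_i-ta_i\mid x_{Z_i}-ta_{Z_i})$ at each $i\in\mathcal C$. The likelihood ratio of the law of $X^t$ to $Q_t$, evaluated at $X^t=X+ta$, is
$$\Lambda_t=\frac{p(X)}{\prod_{i\in\mathcal C}p(X_i\mid X_{Z_i})\ \prod_{i\notin\mathcal C}p(X_i+ta_i\mid X_{Z_i}+ta_{Z_i})}.$$
Since $Q_t(\pi_t\le\alpha)\le\alpha$, for every $K>0$,
$$\Pr(\pi_t(X^t)\le\alpha)\le K\alpha+\Pr(\Lambda_t>K).\tag{9}$$

If $\Delta^{\mathcal C}=0$, then (8) gives $\limsup_t\Lambda_t<\infty$ for every value of $X$. By Fatou's lemma, $\limsup_t\Pr(\Lambda_t>K)\to0$ as $K\to\infty$. Taking $K=\alpha^{-1/2}$ in (9) proves part 1.

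In general, (6) gives $\log\Lambda_t/\ell(t)\to\Delta^{\mathcal C}$ for every value of $X$. Taking $K=e^{(\Delta^{\mathcal C}+\epsilon/2)\ell(t)}$ and $\alpha=e^{-(\Delta^{\mathcal C}+\epsilon)\ell(t)}$ in (9) proves part 2.

**Part 3.** Under $P$, the feature $\tau_i$ has conditional mean $\int g=1$ given the parents. Markov's inequality gives $S_i\ge\log\tau_i$. Also $\log g(X_i+ta_i)\ge-(1+o(1))\log t$. So by (6),
$$S_i(X^t)\ge(\Delta_i-o(1))\,\ell(t)-(1+o(1))\log t .$$
For light or intermediate tails the right side is $(\Delta_i-o(1))t^\beta$. For power-law tails and exposed $i$ we have $\Delta_i\ge1$, so it is at least $(\gamma\Delta_i-o(1))\log t$. The scores of unexposed nodes are non-negative. Finally, $\sum_{l<L}S^l/l!\le(1+S)^{L-1}$, so $-\log\pi^*\ge S-(L-1)\log(1+S)$, and the claim follows. ∎

### A.5 Proof of Proposition 6

Write $Z:=Z_i$.

**Part 1.** Generically the cheapest explanation $\nu^*$ of $Z$ is unique. As $i$ is exposed, $A_i\nu^*\neq a_i$, and by symmetry we may assume $A_i\nu^*<a_i$. Use (3) with $U=Z$ and $\xi=N$. Up to bounded factors, the conditional upper tail at $X^t$ is the ratio of the integral over the half-space $K=\{\nu\in E:A_i\nu\ge a_i\}$ to the integral over $E$. By (4),
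$$S_i^\pm(X^t)/t^\beta\to\min_Kc-\kappa(Z).$$
This is positive because $\nu^*\notin K$. For $\beta\ge1$, convexity places a minimiser over $K$ on the boundary $A_i\nu=a_i$, so the limit is $\Delta_i$.

**Part 2.** With one root cause, an exposed node has $a_Z=0$ and $a_i\ne0$. Its conditional law does not change with $t$, while $|X_i^t|\to\infty$.

**Part 3.** Statement (8) also holds with $-\mu$ in place of $\mu$. Together with continuity in $t$, this gives
$$q(x):=\inf_{t\in\mathbb R}p(x_i+ta_i\mid x_Z+ta_Z)>0$$
for every $x$. With $e_i$ the $i$th unit vector, the two conditional tails at $x+ta$ are at least $\int_0^1q(x\pm ue_i)\,du>0$, whatever $t$ is. ∎

### A.6 Proofs of Corollaries 7 and 8

**Corollary 7.** For power-law tails the $\Delta_i$ are non-negative integers, and by (1) they sum to $|\mathcal R|$. At most $k$ nodes are exposed, so Corollary 5 gives part 1.

For light tails $r$ satisfies (D), and we must decide whether another node does. If a proper descendant of $r$ precedes $r$, let $i$ be the first one. A directed path from $F$ to $i$ is then open given $Z_i$. If a parent $j$ follows $r$, the path $F\to r\leftarrow j$ is open given $Z_j$.

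Suppose neither happens. For $i$ before $r$, the set $Z_i\cup\{i\}$ contains no descendant of $r$. Every path from $F$ to $i$ is then blocked at its first collider. For $i$ after $r$, the set $Z_i$ contains $r$ and all its parents, which block every path from $F$. ∎

**Corollary 8.** Let $j\to i$ be an edge of $\mathcal G$ with $j\notin Z_i$. If $j\in\mathcal R$, the path $F\to j\to i$ is open given $Z_i$. Taking $\mathcal R=\{j\}$ proves part 1.

For part 2 take $\mathcal R=Z_i\cup\{j\}$, which does not contain $i$. The trivial paths at $Z_i$ and the edge $j\to i$ are vertex-disjoint. Hence $\rho(Z_i\cup\{i\})=|Z_i|+1$, and both (V) and (D) hold.

For part 3 let $\mathcal G$ be the star with edges from $u$ to $z_1,\dots,z_d$ and $i$. Let $\hat{\mathcal G}$ replace $u\to i$ by the edges $z_l\to i$ for all $l$. Suppose $|\mathcal R|\le d$. Every node other than $i$ has its true parents, so it is unexposed unless it is a root cause. It remains to check that (V) fails at $i$ when $i\notin\mathcal R$. If $u\notin\mathcal R$, no directed path from $\mathcal R$ reaches $i$. If $u\in\mathcal R$, some $z_l$ is not a root cause, so $\rho(Z_i)=|\mathcal R|$, which is the largest possible value. ∎

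### A.7 Proof of Proposition 9

Write $X_v/A_{vr}=N_r+W$, where $W$ is independent of $N_r$, and let $E_t:=\{X_v/A_{vr}>t-\sqrt t\}$. Since $P$ factorises according to $\hat{\mathcal G}$ and $v$ has no parents there, conditioning on $E_t$ changes only the mechanism of $v$. Thus $P(\,\cdot\mid E_t)\in H_0^{\{v\}}$. Any level-$\alpha$ test $\phi$ therefore satisfies
$$\mathbb E[\phi\mid N_r>t]\le\Pr(W\le-\sqrt t)+\frac{\mathbb E[\phi\,\mathbf 1_{E_t}]}{\Pr(N_r>t)}\le o(1)+\alpha\,\frac{\Pr(E_t)}{\Pr(N_r>t)} .$$
By Fact C, the last ratio tends to $\sum_j|A_{vj}\sigma_j|^\gamma/|A_{vr}\sigma_r|^\gamma$. ∎

Finally, we verify that $\eta=1$ for $Y=X+N$ in this setting. Conditioning on $X>t$ gives the input divergence $-\log\Pr(X>t)$. By data processing applied to the indicator of $E_t=\{Y>t-\sqrt t\}$, the output divergence is at least $-\Pr(E_t\mid X>t)\log\Pr(E_t)-\log2$. Both expressions are $(\gamma+o(1))\log t$, so their ratio tends to one.
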